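# Bilevel Meta Optimization with Sharp Residual Rates and Contraction-Free Stationary Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-Derived Learning (ODL) builds trainable models by unrolling fixed-point iterations. Liu et al. (2022) introduced Bilevel Meta Optimization (BMO) for such models and proved joint convergence of the training and hyper-training variables. Their theorem bounds the squared fixed-point residual after $K$ steps by $\tilde O(K^{-1/8})$, and their stationary analysis needs a contraction, which rules out multiple fixed points. We show that the dimension-free worst-case rate of BMO is exactly $\Theta(K^{-1/2})$, and that its best exponent in $\mathbb R^n$ is $\frac12+\Theta(1/n)$. We then prove stationarity under a local error bound in place of contraction. This holds for unmodified BMO whenever the loss selects a single fixed point. An anchored variant needs no uniqueness and attains the optimal rate $O(K^{-2})$. Counterexamples show that neither the error bound nor, for BMO, the unique selection can be dropped.

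## 1 Introduction

Many models in learning and vision are obtained by inserting learnable modules into an optimization algorithm. The result is an operator $\mathcal T(\cdot,\omega)$. *Training* looks for a fixed point $u$ of this operator, and *hyper-training* chooses $\omega$ so that this fixed point has a small loss. When there are many fixed points, training must also select a good one.

The BMO algorithm of Liu, Liu, Zeng, Zhang and Zhang (2022) does so by mixing fixed-point steps with gradient steps on the loss, and it updates $\omega$ by differentiating through these steps. This paper determines how fast the training iterates become fixed points, and when the resulting hypergradients are correct in the limit.

### 1.1 Related Works

BMO extends the descent aggregation of Liu et al. (2020), and is related to hybrid steepest descent (Yamada, 2001) and to the method of Cabot (2005). For a non-expansive operator and a convex loss, Theorem 3.1 of Liu et al. (2022) bounds the squared residual, uniformly in $\omega$, by $O(K^{-1/8}\sqrt{\ln K})$. Their appendix gives $O(K^{-1/4}\ln K)$, and the extended version (Liu et al., 2023) restates the first bound. Their Theorem 3.2 deduces convergence of global minimizers, and their Theorem 3.3 treats stationary points when the operator is a contraction.

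Faster rates are known for other methods. Sabach and Shtern (2017) obtain a squared residual of $O(K^{-2})$ for strongly convex losses. Without strong convexity, the best bound we know is the $O(K^{-2}\ln K)$ of Boţ et al. (2026). It requires a summability condition on the geometry of the lower level, although it covers more general monotone problems and includes upper-level rates. Without an upper level, Halpern's iteration gives $O(K^{-2})$ (Halpern, 1967; Lieder, 2021), and no deterministic method has a better dimension-free rate (Park and Ryu, 2022).

General results on unrolled derivatives assume contraction (Grazzi et al., 2020; Bolte et al., 2022), and without regularity the problem is intractable (Chen et al., 2024). Lower-level minimization without strong convexity has been treated by corrected unrolling (Arbel and Mairal, 2022), zeroth-order methods (Chen et al., 2025), explicit selection (Masiha et al., 2026), regularization (Solla and Royset, 2026) and penalties (Yang et al., 2026). Several of these works allow nonconvex lower levels, which we do not. Our subject is plain backpropagation through BMO, for operators that need not come from a potential.

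### 1.2 Our Contributions

- **The exact rate of BMO.** For the same algorithm and assumptions, we prove a squared residual of $O(K^{-1/2})$ and a matching lower bound. In dimension $n\ge3$, the best exponent exceeds $\frac12$ by an amount between $\frac1{4n+2}$ and $\frac4{n-2}$ (Theorems 1 and 2).
- **Stationarity without contraction.** Under a local error bound, the hypergradients of BMO converge whenever the optimal fixed point is unique. No strong convexity is needed at either level (Theorem 4). Averaged hypergradients also handle nonsmooth operators (Theorem 5).
- **One scheme with all guarantees.** An anchored variant has the optimal squared residual $O(K^{-2})$ and joint convergence, with no geometric condition. Under the error bound it reaches Clarke stationary points without any uniqueness (Theorems 3 and 4).

## 2 The Algorithmic Framework

### 2.1 BMO for Training and Hyper-training

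Let $u\in\mathbb R^n$ and $\omega\in\Omega\subset\mathbb R^p$. Given an operator $\mathcal D$ and $\alpha\in(0,1)$, put $\mathcal T(u,\omega)=(1-\alpha)u+\alpha\mathcal D(u,\omega)$. Write $\mathrm{Fix}(\omega)$ for its fixed-point set and $\mathcal F(\omega)=\mathrm{Fix}(\omega)\cap U$. The problem is

$$\min_{\omega\in\Omega}\varphi(\omega),\qquad \varphi(\omega):=\min_{u\in\mathcal F(\omega)}\ell(u,\omega).\tag{1}$$

Let $\mathcal S(\omega)$ be the solution set of the inner problem. For a positive definite matrix $H_\omega$, write $\|u\|_\omega^2=u^\top H_\omega u$ and $\nabla\ell=H_\omega^{-1}\partial_u\ell$. Projections are taken in this norm.

BMO averages a gradient step and a fixed-point step with weights $\mu$ and $1-\mu$, where $\mu\in(0,1)$. With the step sizes of Liu et al. (2022), it reads

$$u^{k+1}=\mathrm{Proj}_U\big(u^k-\mathcal A(u^k,\omega)-\gamma_k\nabla\ell(u^k,\omega)\big),\qquad \gamma_k=\frac{\mu s}{k+2},\tag{2}$$

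where $\mathcal A=(1-\mu)(I-\mathcal T)=\beta(I-\mathcal D)$, $\beta=(1-\mu)\alpha$, and $u^0\in U$ is fixed. Hyper-training minimizes $\varphi_K(\omega):=\ell(u^K(\omega),\omega)$.

### 2.2 Anchored BMO

Anchored BMO (ABMO) adds two classical devices, a vanishing Tikhonov term and Halpern's iteration. Let $\ell_\delta(u,\omega)=\ell(u,\omega)+\frac\delta2\|u\|_\omega^2$.

> **Algorithm 1 (ABMO with horizon $K\ge2$).**
>
> 1. Set $\delta_K=(\ln K)^{-1/2}$. Run $K$ steps of (2) with $\ell_{\delta_K}$ in place of $\ell$, and call the result $\hat u^K$.
> 2. Set $w^0=\hat u^K$ and $w^{j+1}=\frac1{j+2}w^0+\frac{j+1}{j+2}\mathcal T(w^j,\omega)$ for $0\le j<K$.
> 3. Return $w^K$ and the hyper-training objective $\psi_K(\omega)=\ell_{\delta_K}(\hat u^K,\omega)+\|w^K-\hat u^K\|^2$.

The point $w^K$ need not lie in $U$. The last term of $\psi_K$ prevents hyper-training from exploiting this.

## 3 Joint Convergence Analysis

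This section states the results. All proofs are in Appendix A.

### 3.1 Approximation Quality and Convergence

**Assumption 1.**

1. $\Omega$ is compact, $U$ is compact and convex, and each $\mathcal F(\omega)$ is nonempty.
2. $0\prec H_{lb}\preceq H_\omega\preceq H_{ub}$. The map $\mathcal D$ is continuous, and $\mathcal D(\cdot,\omega)$ is non-expansive for $\|\cdot\|_\omega$.
3. $\ell$ is continuous, and $\ell(\cdot,\omega)$ is convex and $L_\ell$-smooth. Moreover $0<s<1/L$, where $L=L_\ell/\lambda_{\min}(H_{lb})>0$.

This is the setting of Liu et al. (2022). We have made explicit two conditions that their proofs use: nonemptiness of $\mathcal F(\omega)$ and joint continuity of $\mathcal D$. The latter is not needed for Theorem 1.

Let $D$ be the diameter of $U$ in the $H_{ub}$-norm, and let $M=\sup_{U\times\Omega}\|\nabla\ell\|_\omega$, which is finite by convexity and continuity. Define

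$$R_K:=\sup_{\omega\in\Omega}\|u^K(\omega)-\mathcal T(u^K(\omega),\omega)\|_\omega^2 .$$

**Theorem 1.** *Under Assumption 1, BMO satisfies, for all $K\ge1$,*

$$R_K\le CK^{-1/2}\qquad\text{and}\qquad R_K\le C_nK^{-\frac12-\frac1{4n+2}}.$$

*Here $C$ depends only on $\alpha,\mu,s,D,M$, and $C_n$ depends also on $n$.*

One might expect the classical Krasnoselskii–Mann rate $O(1/K)$. The projection in (2) prevents it.

**Theorem 2.** *Fix $\alpha,\mu\in(0,1)$. Among problems that satisfy Assumption 1 with $\ell=0$, $H_\omega=I$ and $D\le3$, the following hold.*

1. *There is $c>0$ such that, for every large $K$, some problem of dimension $O(\sqrt K)$ has $R_K\ge cK^{-1/2}$.*
2. *For every $n\ge3$, there are $c_n>0$ and a single problem in $\mathbb R^n$ with $R_K\ge c_nK^{-\frac12-\frac4{n-2}}$ for all large $K$.*

Since $\ell=0$, no other choice of $\gamma_k$ avoids these bounds. Anchoring does avoid them.

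**Theorem 3.** *Under Assumption 1, ABMO has the following properties.*

1. *For all $\omega\in\Omega$, $\ \|w^K-\mathcal T(w^K,\omega)\|_\omega^2\le4D^2/(K+1)^2$.*
2. *For each $\omega$, we have $\mathrm{dist}(w^K,\mathcal S(\omega))\to0$ and $\psi_K(\omega)\to\varphi(\omega)$, and the squared residual is $o(K^{-2})$.*
3. *$\inf_\Omega\psi_K\to\min_\Omega\varphi$. If $\omega^K\in\Omega$ and $\psi_K(\omega^K)\le\inf_\Omega\psi_K+o(1)$, then every limit point $(\bar w,\bar\omega)$ of $(w^K(\omega^K),\omega^K)$ has $\bar\omega\in\arg\min_\Omega\varphi$ and $\bar w\in\mathcal S(\bar\omega)$.*

Part 1 is a direct application of Lieder's bound, and its order is optimal by Park and Ryu (2022). The other parts show that it is compatible with joint convergence.

### 3.2 Stationary Analysis

Fix $\bar\omega$ and a closed ball $V$ centered at $\bar\omega$. We write $\partial\varphi$, $\partial\varphi_K$ and $\partial\psi_K$ for Clarke subdifferentials. Limits in $K$ may be taken along any subsequence.

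**Assumption 2.** Assumption 1 holds with $V$ in place of $\Omega$. The maps $\mathcal D$, $\ell$, $\partial_u\ell$ and $H_\omega$ are Lipschitz on bounded subsets of $\mathbb R^n\times V$.

**Assumption 3.** There is an open set $W$ with $\mathcal S(\bar\omega)\subset W\subset U$ such that the following hold on $W\times V$.

1. $\ell$ is $C^2$, while $\mathcal T$ and $H_\omega$ are $C^1$. The derivatives $\partial_u\mathcal T$ and $\partial_\omega\mathcal T$ are Lipschitz in $u$, uniformly in $\omega$.
2. $\mathrm{dist}(u,\mathrm{Fix}(\omega))\le\kappa\|u-\mathcal T(u,\omega)\|$ for some constant $\kappa$.

**Theorem 4.** *Under Assumptions 2 and 3, $\varphi$ is Lipschitz near $\bar\omega$. Let $\omega^K\to\bar\omega$.*

1. *(BMO.) If $\mathcal S(\bar\omega)$ is a singleton, then $\varphi$ is differentiable at $\bar\omega$, and $g^K\to\nabla\varphi(\bar\omega)$ for every choice of $g^K\in\partial\varphi_K(\omega^K)$.*
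2. *(ABMO.) Without any uniqueness, $\mathrm{dist}(g^K,\partial\varphi(\bar\omega))\to0$ for every choice of $g^K\in\partial\psi_K(\omega^K)$.*

*In particular, $g^K\to0$ implies $\nabla\varphi(\bar\omega)=0$ in the first case and $0\in\partial\varphi(\bar\omega)$ in the second.*

Part 1 contains Theorem 3.3 of Liu et al. (2022), read with data that are continuously differentiable around the limit point. Indeed, a contraction has a unique fixed point $u^*$ and satisfies the error bound. Its unprojected iterates obey $\|u^{k+1}-u^*\|_\omega\le\rho\|u^k-u^*\|_\omega+C\gamma_k$ with $\rho<1$, so their choice $U=\mathbb R^n$ can be replaced by a large ball.

Assumption 3 forces $\mathrm{Fix}(\omega)$ to be locally affine. The next theorem allows nonsmooth operators, fixed-point sets with boundary, and an active constraint $U$. It averages the hypergradient over a small ball, a device taken from randomized smoothing (Lin et al., 2022).

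**Theorem 5.** *Let Assumption 2 hold, and suppose $\mathrm{dist}(u,\mathcal F(\omega))\le\kappa\|u-\mathcal T(u,\omega)\|$ on $U\times V$. Then $\varphi$ is Lipschitz on $V$, and BMO satisfies*

$$-C/K\le\varphi_K(\omega)-\varphi(\omega)\le C/\ln K\qquad(\omega\in V,\ K\ge2).$$

*Let $\omega^K\to\bar\omega$, $\varrho_K\to0$ and $\varrho_K\ln K\to\infty$. If $g^K$ is the mean of $\nabla\varphi_K$ over the ball of radius $\varrho_K$ around $\omega^K$, then $\mathrm{dist}(g^K,\partial\varphi(\bar\omega))\to0$.*

## 4 Applications and Counterexamples

Throughout this section $H_\omega=I$.

**Rank-Deficient Observations.** Let $\mathcal D(u,\omega)=u-\eta Q^\top\partial_zf(Qu,\omega)$. Here $f$ is $C^3$ and is uniformly smooth and strongly convex in $z$, and $\eta>0$ is small. If $Q$ has a kernel, as an overcomplete dictionary does, then $\mathrm{Fix}(\omega)$ is a translate of $\ker Q$ and $\mathcal D$ is not a contraction. Strong convexity on $(\ker Q)^\perp$ gives the error bound. With the loss $\|u-u_{\rm target}\|^2$ and a large ball $U$, Theorem 4(1) applies.

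**A ReLU Layer with Learnable Bias.** Let $\mathcal D(u,\omega)=u-\eta Q^\top(Qu-\omega)_+$ with $0<\eta\le\|Q\|^{-2}$. Let $U$ be a polytope that meets $\{u:Qu\le\omega\}$ for all $\omega\in V$. If $y$ is the projection of $u\in U$ onto $\mathcal F(\omega)$, Hoffman's (1952) bound gives

$$\langle u-\mathcal D(u,\omega),u-y\rangle\ge\eta\|(Qu-\omega)_+\|^2\ge c\|u-y\|^2 .$$

Hence the error bound of Theorem 5 holds.

**BMO Needs a Unique Selection.** Take $n=p=1$, $\mathcal D(u,\omega)=u$, $U=[-3,3]$, $u^0=0$ and $\ell=\chi(u)+\omega u+\frac32\omega$. Here $\chi\ge0$ is convex and $C^2$, has bounded second derivative, grows quadratically, and vanishes exactly on $[-1,1]$. Assumptions 2 and 3 hold at $\bar\omega=0$, and Danskin's formula gives $\partial\varphi(0)=[\frac12,\frac52]$.

Put $t_K=\sum_{k<K}\gamma_k$. For $|\omega|<1/t_K$ we have $u^K=-t_K\omega$ and $\varphi_K=\frac32\omega-t_K\omega^2$. The stationary points $3/(4t_K)$ of $\varphi_K$ therefore converge to a point that is not Clarke stationary for $\varphi$. Also $\varphi_K-\varphi\ge1/(4t_K)$ at $\omega=1/(2t_K)$, so the rate $1/\ln K$ in Theorem 5 is sharp.

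**The Error Bound Cannot Be Dropped.** Let $\chi(t)=t^3/(1+t^2)$, which is strictly increasing with $0\le\chi'\le9/8$. Take $\mathcal D(u,\omega)=u-\chi(u)+\chi(\omega)$, $U=[-1,1]$, $|\omega|\le\frac12$ and $\ell=\frac12(u+1)^2$. The only fixed point is $u=\omega$, so $\varphi'(0)=1$.

However, $\varphi_K$ and $\psi_K$ are Lipschitz functions of $\chi(\omega)$, so their derivatives vanish at $0$ for every $K$. The same is true of any unrolled scheme that is built from Lipschitz operations and sees $\omega$ only through $\mathcal D$.

## 5 Conclusions

We have determined the dimension-free residual rate of BMO and removed contraction from its stationary analysis. Anchoring raises the rate to the optimal order and removes the need for a unique selection. The exact exponent of BMO in a given dimension remains open: our bounds determine its excess over $\frac12$ only up to a constant factor.

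## Appendix A Detailed Proofs

On $\mathbb R^n$, the symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$, as well as orthogonality, refer to $H_\omega$. These norms are uniformly equivalent to the Euclidean norm. We often omit the argument $\omega$.

To treat both algorithms together, $u^k$ denotes the iterates of (2) with loss $\ell_\delta$, where $0\le\delta\le L$. This covers ABMO for large $K$. Constants $C,c>0$ do not depend on $k$, $K$, $\omega$ or $\delta$. Since $\gamma_k(L+\delta)\le\mu$, the map

$$\mathcal R_k:=I-\mathcal A-\gamma_k\nabla\ell_\delta=(1-\mu)\mathcal T+\mu\big(I-\tfrac{\gamma_k}\mu\nabla\ell_\delta\big)$$

is non-expansive.

### A.1 Approximation Quality and Convergence

Put $\nu=\min\{1,(1-\beta)/\beta\}$, $\mathcal G=\mathrm{Proj}_U\circ(I-\mathcal A)$, $r_k=|\mathcal Au^k|$ and $d_k=|u^{k+1}-u^k|$.

**Lemma A.1.** *For all $x,x'\in\mathbb R^n$ and $y\in\mathcal F(\omega)$,*

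$$|\mathcal Gx-\mathcal Gx'|^2\le|x-x'|^2-\nu|\mathcal Ax-\mathcal Ax'|^2,\qquad|u^{k+1}-\mathcal Gu^k|\le C\gamma_k,\tag{3}$$

$$|u^{k+1}-y|^2\le|u^k-y|^2-\tfrac\nu4d_k^2+C\gamma_k,\tag{4}$$

$$|u^{k+1}-y|^2\le|u^k-y|^2-\tfrac\nu2r_k^2-2\gamma_k\big(\ell_\delta(u^k)-\ell_\delta(y)\big)+C\gamma_k^2.\tag{5}$$

*Proof.* Since $I-\mathcal A=(1-\beta)I+\beta\mathcal D$ with $\mathcal D$ non-expansive,

$$|(I-\mathcal A)x-(I-\mathcal A)x'|^2\le|x-x'|^2-\nu|\mathcal Ax-\mathcal Ax'|^2.\tag{6}$$

Non-expansiveness of the projection now gives (3). Its firm non-expansiveness gives

$$|\mathcal Gx-y|^2\le|x-y|^2-\nu|\mathcal Ax|^2-|x-\mathcal Ax-\mathcal Gx|^2\le|x-y|^2-\tfrac\nu2|x-\mathcal Gx|^2 .$$

Together with the second part of (3), this proves (4). Finally, with $g=\nabla\ell_\delta(u^k)$, inequality (6) yields

$$|u^{k+1}-y|^2\le|u^k-y|^2-\nu r_k^2-2\gamma_k\langle g,u^k-y\rangle+2\gamma_k|g|r_k+\gamma_k^2|g|^2 .$$

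Convexity and Young's inequality give (5). ∎

**Proof of Theorem 1.** It suffices to bound $r_K^2$.

*The dimension-free bound.* We control the residual by the step length, as Evron et al. (2022) do for cyclic projections. Non-expansiveness of $\mathcal R_k$ gives $d_{k+1}\le d_k+C(\gamma_k-\gamma_{k+1})$. Hence $d_K\le d_k+C\gamma_k$ for $k\le K$. Summing (4) over $K/2\le k\le K$ shows that some $k$ in this range has $d_k^2\le C/K$. Therefore

$$d_K\le CK^{-1/2}.\tag{7}$$

Since $|u^K-y|^2-|u^{K+1}-y|^2\le2Dd_K$, inequality (5) gives $r_K^2\le C(d_K+\gamma_K)\le CK^{-1/2}$.

*The bound in dimension $n$.* Constants may now depend on $n$, and we may assume that $K$ is large. Put $\epsilon=K^{-1/(2n+1)}$ and $\tau=\lceil\sqrt{\epsilon K}\rceil$. Cover $U$ by $N\le C\epsilon^{-n}$ sets of diameter at most $\epsilon$. Then $N\tau\le C\epsilon K\le K/2$.

Two of the points $u^{K+1-i\tau}$, $0\le i\le N$, lie within $\epsilon$ of each other. Their indices differ by some $b\in[\tau,N\tau]$. Advance both indices until the larger one equals $K+1$. By (3), each step increases the distance by at most $C/K$, so

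$$|u^{K+1}-u^{K+1-b}|\le\epsilon+CN\tau/K\le C\epsilon .$$

Summing (5) over $K+1-b\le k\le K$ now gives $\sum r_k^2\le C\epsilon$. Hence some $i\in(K-\tau,K]$ has $r_i^2\le C\epsilon/\tau$.

For $i<k\le K$, inequalities (3) and (7) give

$$\nu(r_k-r_{k-1})^2\le d_{k-1}^2-|\mathcal Gu^k-\mathcal Gu^{k-1}|^2\le d_{k-1}^2-d_k^2+CK^{-3/2}.$$

Because $\tau\le2\sqrt K$, these terms sum to at most $C/K$. The Cauchy–Schwarz inequality then gives $r_K\le r_i+C\sqrt{\tau/K}$. Thus

$$r_K^2\le C(\epsilon/\tau+\tau/K)\le C\sqrt{\epsilon/K}=CK^{-\frac12-\frac1{4n+2}}.\qquad∎$$

For the lower bound we use slow rotations, a standard source of hard instances (Davis and Yin, 2014). We add one ReLU unit that the orbit activates only near step $K$, and whose output the projection erases.

Identify $\mathbb R^{2m+1}$ with $\mathbb C^m\times\mathbb R$, with its real inner product. Let $\ell=0$, $U=\{|x|\le1\}\times[-1,0]$ and $u^0=(x^0,0)$, where $x^0=m^{-1/2}(1,\dots,1)$. Let $\Omega$ consist of all $\omega=(Q,a,h,\eta)$ with $\|Q\|\le1$, $|a|=1$ and $h,\eta\in[0,1]$. Define

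$$\sigma(x)=(\langle x,a\rangle-h)_+,\qquad\mathcal D((x,\xi),\omega)=\big(Q(x-\eta\sigma(x)a),\ \sqrt\eta\,\sigma(x)\big).$$

The origin is a fixed point. With $\zeta=\sigma(x)-\sigma(x')$ we have $\zeta\langle x-x',a\rangle\ge\zeta^2$, and so

$$|x-x'-\eta\zeta a|^2+\eta\zeta^2\le|x-x'|^2-\eta(1-\eta)\zeta^2 .$$

Hence $\mathcal D$ is non-expansive, and Assumption 1 holds with $D=\sqrt5$.

**Lemma A.2.** *Let $K\ge1/\beta$ and $\Delta\in(0,1]$, and let $\tau\ge1$ be an integer. Suppose $\theta_1,\dots,\theta_m$ satisfy $\theta_j^2\le\beta\Delta/(2K)$ and*

$$\frac1m\sum_{j=1}^m\cos(t\theta_j)\le1-\Delta\qquad\text{for all integers }\tau\le t\le K.$$

*Then the problem above has $R_K\ge\alpha^2\Delta^2/(64\tau)$.*

*Proof.* Put $\rho=1-\Delta/(2K)$, $\Lambda=\mathrm{diag}(\rho e^{\mathrm i\theta_j})$ and $Q=I-(I-\Lambda)/\beta$. For $z=1-\rho e^{\mathrm i\theta_j}$,

$$|z|^2\le(1-\rho)^2+\theta_j^2\le2\beta(1-\rho)\le2\beta\,\mathrm{Re}\,z .$$

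Thus $|1-z/\beta|\le1$, and $\|Q\|\le1$. Take $a=m^{-1/2}(e^{\mathrm iK\theta_j})_j$, $h=1-\Delta$ and $\eta=1/(4\tau)$.

The map $\Psi(x)=\Lambda x-\beta\eta\sigma(x)Qa$ is non-expansive and fixes $0$, so it preserves the unit ball. The projection in (2) therefore only resets the last coordinate, and $u^k=(x^k,0)$ with $x^{k+1}=\Psi(x^k)$.

Compare this with the linear orbit $\tilde x^k=\Lambda^kx^0$, for which

$$\langle\tilde x^k,a\rangle=\frac{\rho^k}m\sum_j\cos((K-k)\theta_j).$$

We have $\sigma(\tilde x^k)=0$ for $k\le K-\tau$, and $\sigma(\tilde x^k)\le\Delta$ for all $k$. Also $\sigma(\tilde x^K)\ge\Delta/2$, since $\rho^K\ge1-\Delta/2$. Non-expansiveness of $\Psi$ gives

$$|x^{k+1}-\tilde x^{k+1}|\le|x^k-\tilde x^k|+\eta\sigma(\tilde x^k).$$

Hence $|x^K-\tilde x^K|\le\eta\tau\Delta=\Delta/4$, and $\sigma(x^K)\ge\Delta/4$. The last coordinate of $\mathcal Tu^K-u^K$ equals $\alpha\sqrt\eta\,\sigma(x^K)$, which proves the claim. ∎

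**Proof of Theorem 2.** (1) Take $m=\lfloor\sqrt{\beta K}/(2\pi)\rfloor$, $\theta_j=\pi j/K$ and $\Delta=\frac12$. Then $\theta_j^2\le\beta/(4K)$. For $1\le t\le K$, summing a geometric series gives

$$\sum_j\cos(t\theta_j)\le\frac1{\sin(\pi t/2K)}\le\frac Kt .$$

So Lemma A.2 applies with $\tau=\lceil2K/m\rceil=O(\sqrt K)$.

(2) Let $m=\lfloor(n-1)/2\rfloor$. If $n$ is even, add one coordinate that stays equal to zero. The resulting problem does not depend on $K$.

Let $q$ be the largest integer with $2\pi^2mq^{2m}\le\beta K$. For large $K$ we have $q\ge2$ and $q\asymp K^{1/(2m)}$. Take

$$\theta_j=\pi q^{j-1}/K,\qquad\Delta=1/(mq^2),\qquad\tau=\lceil K/q^m\rceil .$$

The choice of $q$ gives the required bound on $\theta_j^2$. Each $t\in[\tau,K]$ lies in $[K/q^j,K/q^{j-1}]$ for some $j\le m$. For this $j$ we have $t\theta_j\in[\pi/q,\pi]$, and hence $\cos(t\theta_j)\le1-2/q^2$. Lemma A.2 gives $R_K\ge c_nq^{m-4}/K\ge c_n'K^{-1/2-2/m}$. Finally, $2/m\le4/(n-2)$. ∎

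The next lemma adapts the arguments of Cabot (2005) and Liu et al. (2022) to moving parameters.

**Lemma A.3.** *Let $\omega_j\to\bar\omega$ and $\delta_j\to0$, and suppose $\max_{u\in\mathcal S(\bar\omega)}\mathrm{dist}(u,\mathcal F(\omega_j))\to0$. Let $u_j^k$ be the iterates for $(\omega_j,\delta_j)$. Then $\mathrm{dist}(u_j^k,\mathcal S(\bar\omega))\to0$ as $\min\{j,k\}\to\infty$.*

*Proof.* Let $S_j$ be the projection of $\mathcal S(\bar\omega)$ onto $\mathcal F(\omega_j)$. Then $S_j\to\mathcal S(\bar\omega)$ in Hausdorff distance, and $m_j:=\max_{S_j}\ell_{\delta_j}(\cdot,\omega_j)\to\varphi(\bar\omega)$. Let $h_{j,k}$ be the $H_{\omega_j}$-distance from $u_j^k$ to $S_j$. By (5), $h_{j,k+1}^2\le h_{j,k}^2-\gamma_kq_{j,k}$, where

$$q_{j,k}=\frac\nu{2\gamma_k}|\mathcal A(u_j^k,\omega_j)|^2+2\big(\ell_{\delta_j}(u_j^k,\omega_j)-m_j\big)-C\gamma_k\ge-C' .$$

Fix $\epsilon>0$. We claim that, for all large $N$, the conditions $j,k\ge N$ and $h_{j,k}\ge\epsilon$ imply $q_{j,k}\ge1/N$. Otherwise there is a sequence with $j,k\to\infty$, $h_{j,k}\ge\epsilon$ and $\limsup q_{j,k}\le0$. Along it the residuals tend to zero, and the upper limit of the losses is at most $\varphi(\bar\omega)$. Its limit points then lie in $\mathcal S(\bar\omega)$, which contradicts $h_{j,k}\ge\epsilon$.

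Take such an $N$ with $C'\gamma_N\le\epsilon^2$, and let $j\ge N$. Since $h_{j,N}\le D$ and $\sum\gamma_k=\infty$, we have $h_{j,k}<\epsilon$ for some $k\in[N,N']$, where $N'$ does not depend on $j$. From then on, $h_{j,k}^2$ can increase only when it is below $\epsilon^2$, and then by at most $\epsilon^2$. Thus $h_{j,k}^2\le2\epsilon^2$ for all $k\ge N'$. ∎

**Proof of Theorem 3.** Lieder (2021) proved that Halpern's iteration with these weights satisfies $|w^K-\mathcal Tw^K|\le2|w^0-y|/(K+1)$ for every fixed point $y$ of a non-expansive $\mathcal T$. Also $|w^j-y|\le|w^0-y|$ by induction.

Take $y\in\mathcal S(\omega)$ nearest to $w^0=\hat u^K$. Then $|w^0-y|\le D$, which proves (1). Lemma A.3 with a constant parameter gives $|w^0-y|\to0$, which proves (2).

For (3), part (2) gives $\limsup\psi_K(\omega^K)\le\inf_\Omega\varphi$. The triples $(\hat u^K,w^K,\omega^K)$ are bounded. Suppose they converge to $(\bar u,\bar w,\bar\omega)$ along a subsequence. The proof of Theorem 1 is uniform in $\delta$, so continuity of $\mathcal T$ gives $\bar u\in\mathcal F(\bar\omega)$. Therefore

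$$\inf_\Omega\varphi\ge\lim\psi_K(\omega^K)=\ell(\bar u,\bar\omega)+\|\bar w-\bar u\|^2\ge\varphi(\bar\omega)\ge\inf_\Omega\varphi .$$

Equality holds throughout, which proves all the assertions. ∎

### A.2 Stationary Analysis

Under Assumption 2, each iterate is Lipschitz in $\omega$, with a constant that depends on its index but not on $\delta$. Only the projection needs comment. If $x$ and $x'$ are the projections of $v$ onto $U$ for the metrics $H$ and $H'$, adding their optimality conditions gives

$$\|x-x'\|_H^2\le(x'-x)^\top(H-H')(x'-v).$$

We use three facts about Lipschitz functions (Clarke, 1983, Chapter 2).

- The Clarke subdifferential is the convex hull of the limits of gradients, and any null set may be avoided in taking these limits.
- It is upper semicontinuous and contains every Fréchet supergradient.
- If it is a singleton at a point, the function is differentiable there.

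In the next two lemmas, Assumptions 2 and 3 hold. We shrink $W$ so that it is convex, and take $\omega$ in the interior of $V$. The set $\mathrm{Fix}(\omega)$ is closed and convex. Let $E$ be the linear space parallel to its affine hull, and let $P$ and $P^\perp$ be the orthogonal projections onto $E$ and $E^\perp$. For $y\in\mathrm{Fix}(\omega)\cap W$, put $A_y=\partial_u\mathcal A(y,\omega)$ and $B_y=\partial_\omega\mathcal A(y,\omega)$.

**Lemma A.4.** *The following hold with constants independent of $y$ and $\omega$.*

1. *The point $y$ lies in the relative interior of $\mathrm{Fix}(\omega)$.*
2. *$\ker A_y=E$ and $\mathrm{range}\,A_y=E^\perp$. There is $\rho<1$ with $|(I-A_y)v|\le\rho|v|$ on $E^\perp$.*
3. *The equation $A_yX+B_y=0$ has a unique solution $X_y$ with columns in $E^\perp$. It is bounded and Lipschitz in $y$.*

*Proof.* The map $\mathcal A$ vanishes on every segment from $y$ to another fixed point, so $E\subset\ker A_y$. For any $v$, the error bound gives, as $t\downarrow0$,

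$$t|P^\perp v|\le\mathrm{dist}(y+tv,\mathrm{Fix}(\omega))\le Ct|A_yv|+o(t).\tag{8}$$

If $y$ were on the relative boundary, there would be a unit outer normal $v\in E$. The middle term of (8) would equal $t$ while the right side is $o(t)$. This proves (1).

By (8), $|A_yv|\ge c|P^\perp v|$, so $\ker A_y=E$. Linearizing (6) gives $|(I-A_y)v|^2\le|v|^2-\nu|A_yv|^2$, which yields $\rho$. A non-expansive linear map has the same fixed points as its adjoint. Hence $\ker A_y^*=E$, and (2) follows.

For a direction $h\in\mathbb R^p$, the error bound provides $y_t\in\mathrm{Fix}(\omega+th)$ with $|y_t-y|=O(t)$. Any limit $v$ of $(y_t-y)/t$ satisfies $A_yv+B_yh=0$. So $B_y$ has range in $E^\perp$, and $X_y=-(A_y|_{E^\perp})^{-1}B_y$. The inverse is uniformly bounded, and $A_y$ and $B_y$ are bounded and Lipschitz in $y$. This proves (3). ∎

Define

$$g(y,\omega)=\partial_\omega\ell(y,\omega)+X_y^\top\partial_u\ell(y,\omega).$$

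This is the fixed-point form of the known pseudoinverse hypergradient (Arbel and Mairal, 2022; Masiha et al., 2026).

**Lemma A.5.**

1. *The hypothesis of Lemma A.3 on $\mathcal F$ holds for every sequence $\omega_j\to\bar\omega$. The minimizers of $\ell_\delta(\cdot,\omega)$ on $\mathcal F(\omega)$ approach $\mathcal S(\bar\omega)$ as $(\omega,\delta)\to(\bar\omega,0)$. The function $\varphi$ is Lipschitz near $\bar\omega$.*
2. *Let $\bar u\in\mathcal S(\bar\omega)$. Then $g(\bar u,\bar\omega)\in\partial\varphi(\bar\omega)$, and $g(y,\omega)\to g(\bar u,\bar\omega)$ as $(y,\omega)\to(\bar u,\bar\omega)$ with $y\in\mathrm{Fix}(\omega)$.*
3. *If $\mathcal S(\bar\omega)=\{\bar u\}$, then $\partial\varphi(\bar\omega)=\{g(\bar u,\bar\omega)\}$.*

*Proof.* (1) If $u\in\mathrm{Fix}(\omega)\cap W$, the error bound gives

$$\mathrm{dist}(u,\mathrm{Fix}(\omega'))\le C\|\omega-\omega'\|.\tag{9}$$

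When $u$ is near $\mathcal S(\bar\omega)$ and both parameters are near $\bar\omega$, the nearest point lies in $W\subset U$. Taking $\omega=\bar\omega$ proves the first claim.

It follows that $\limsup\min_{\mathcal F(\omega)}\ell_\delta\le\varphi(\bar\omega)$. Since $\mathcal F$ has a compact graph, the minimizers approach $\mathcal S(\bar\omega)$. We may therefore apply (9) to $u\in\mathcal S(\omega)$, which gives $\varphi(\omega')\le\varphi(\omega)+C\|\omega-\omega'\|$.

(2) Let $y\in\mathcal S(\omega)\cap W$. Then $\mathcal A(y+X_yh,\omega+h)=o(\|h\|)$, so $\mathcal F(\omega+h)$ contains a point within $o(\|h\|)$ of $y+X_yh$. Hence

$$\varphi(\omega+h)\le\varphi(\omega)+g(y,\omega)^\top h+o(\|h\|).\tag{10}$$

This proves the inclusion.

As $(y,\omega)\to(\bar u,\bar\omega)$, every limit $X$ of $X_y$ solves $A_{\bar u}X+B_{\bar u}=0$. So $X-X_{\bar u}$ has columns in the space $E$ belonging to $\bar\omega$. The derivative $\partial_u\ell(\bar u,\bar\omega)$ vanishes on this space, by Lemma A.4(1) and the optimality of $\bar u$. The limit formula follows.

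(3) By (10) and part (1), at each point $\omega$ near $\bar\omega$ where $\varphi$ is differentiable we have $\nabla\varphi(\omega)=g(y,\omega)$ for $y\in\mathcal S(\omega)$. By parts (1) and (2), these gradients tend to $g(\bar u,\bar\omega)$ as $\omega\to\bar\omega$. ∎

**Proof of Theorem 4.** Put $\omega=\omega^K$, with $\delta=0$ for BMO and $\delta=\delta_K$ for ABMO. By Lemma A.5, it suffices in both cases to prove that $\mathrm{dist}(g^K,\partial\varphi(\bar\omega))\to0$.

This distance is a convex function of $g^K$. By the first fact above, after moving $\omega^K$ by $o(1)$ we may assume that all iterates are differentiable at $\omega^K$ and that $g^K$ is an ordinary gradient.

The Jacobian of $u^K$ may diverge along $E$. We show that it is $O(\ln K)$, while the gradient of the loss along $E$ is $o(1/\ln K)$.

*Step 1: the iterates.* By Lemmas A.3 and A.5, for any small $\epsilon>0$ there is $k_0\ge2$ such that $u^k$ is within $\epsilon$ of $\mathcal S(\bar\omega)$ for all $k\ge k_0$ and all large $K$. These iterates are interior to $U$, so the projection in (2) is inactive.

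Let $y^k$ be the projection of $u^k$ onto $\mathrm{Fix}(\omega)$, and put $z^k=u^k-y^k$. Then $|z^k|\le C\epsilon$ and $y^k\in W$. By Lemma A.4(1), $z^k\in E^\perp$. Write $A_k,B_k,X_k$ for the matrices at $y^k$. Since $\mathcal Au^k=A_kz^k+O(|z^k|^2)$, applying $P^\perp$ to (2) gives

$$|z^{k+1}|\le\rho|z^k|+C|z^k|^2+C\gamma_k .$$

Fix $\epsilon$ so small that the first two terms total at most $\frac{1+\rho}2|z^k|$. This also fixes $k_0$. Then $|z^k|\le C/k$.

Let $f$ be the restriction of $\ell_\delta(\cdot,\omega)$ to the affine hull of $\mathrm{Fix}(\omega)$, so that $\nabla f=P\nabla\ell_\delta$. Applying $P$ to (2) and using $PA_k=0$ gives

$$y^{k+1}=y^k-\gamma_k\nabla f(y^k)+O(k^{-2}).\tag{11}$$

*Step 2: the Jacobians.* Let $J_k=\partial u^k/\partial\omega$, and note that $|J_{k_0}|\le C$. Differentiating (2) gives

$$J_{k+1}=M_kJ_k-B_k+O(1/k),\qquad M_k:=\partial_u\mathcal R_k(u^k)=I-A_k+O(1/k).$$

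Moreover $|M_k|\le1$, because $\mathcal R_k$ is non-expansive. Put $Y_k=J_k-X_k$. Since $A_kX_k+B_k=0$ and $X_{k+1}-X_k=O(1/k)$, we obtain $Y_{k+1}=M_kY_k+O(1/k)$. Hence $|Y_k|\le C\ln k$. Substituting this bound back gives

$$P^\perp Y_{k+1}=(I-A_k)P^\perp Y_k+O(k^{-1}\ln k).$$

By Lemma A.4(2),

$$|Y_K|\le C\ln K,\qquad|P^\perp Y_K|\le CK^{-1}\ln K.\tag{12}$$

*Step 3: the gradient along $E$.* Let $y^*$ minimize $\ell_\delta(\cdot,\omega)$ on $\mathcal F(\omega)$. For large $K$ it lies in $W$, by Lemma A.5(1). It is then a local minimizer of $f$ by Lemma A.4(1), and hence a global one.

Put $a=\lceil K^{1/2}\rceil$ and $b=\lceil K^{3/4}\rceil$. We claim that $|y^a-y^*|\to0$. For BMO, both points tend to the unique element of $\mathcal S(\bar\omega)$. For ABMO, the map $I-\gamma_k\nabla f$ is $(1-\gamma_k\delta_K)$-Lipschitz. Applying (11) from $\lceil K^{1/4}\rceil$ to $a$ gives

$$|y^a-y^*|\le Ce^{-c\delta_K\ln K}+CK^{-1/4}\to0 .$$

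Now run exact gradient descent $x^{k+1}=x^k-\gamma_k\nabla f(x^k)$ from $x^a=y^a$. By (11) and non-expansiveness, $|x^K-y^K|\le CK^{-1/2}$. Since $\gamma_k(L+\delta)\le1$, the norms $|\nabla f(x^k)|$ are nonincreasing, and the usual descent inequalities hold:

$$2\gamma_k\big(f(x^{k+1})-f(y^*)\big)\le|x^k-y^*|^2-|x^{k+1}-y^*|^2,$$

$$\tfrac{\gamma_k}2|\nabla f(x^k)|^2\le f(x^k)-f(x^{k+1}).$$

Sum the first over $a\le k<b$ and the second over $b\le k<K$. This gives

$$|\nabla f(x^K)|^2\le\frac{|y^a-y^*|^2}{\big(\sum_{a\le k<b}\gamma_k\big)\big(\sum_{b\le k<K}\gamma_k\big)}\le\frac{C|y^a-y^*|^2}{\ln^2K}.$$

Since $|u^K-x^K|\le CK^{-1/2}$, we conclude that

$$|P\nabla\ell_\delta(u^K)|=o(1/\ln K).\tag{13}$$

*Step 4: the hypergradient.* By (12) and (13), uniformly over unit vectors $h$,

$$|\langle\nabla\ell_\delta(u^K),Y_Kh\rangle|\le|P\nabla\ell_\delta(u^K)|\,|Y_K|+C|P^\perp Y_K|\to0 .$$

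Also $\delta\to0$ and $z^K\to0$. The chain rule with $J_K=X_K+Y_K$ therefore shows that the gradient of $\omega\mapsto\ell_\delta(u^K(\omega),\omega)$ equals $g(y^K,\omega^K)+o(1)$. All limit points of $y^K$ lie in $\mathcal S(\bar\omega)$. By Lemma A.5(2), the distance of this gradient to $\partial\varphi(\bar\omega)$ tends to zero. This proves part 1.

*Step 5: the last term of $\psi_K$.* We have $|w^j-y^K|\le|z^K|\le C/K$ for all $j$. Put $Z_j=\partial w^j/\partial\omega-X_K$, so that $Z_0=Y_K$. Since $\partial_u\mathcal T(y^K)X_K+\partial_\omega\mathcal T(y^K)=X_K$,

$$Z_{j+1}=\tfrac1{j+2}Z_0+\tfrac{j+1}{j+2}\,\partial_u\mathcal T(w^j)Z_j+O(1/K).$$

By induction, $|Z_j|\le|Z_0|+Cj/K\le C\ln K$ for $j\le K$. The gradient of $\|w^K-w^0\|^2$ is therefore $O(K^{-1}\ln K)$. Together with Step 4, this proves part 2. ∎

**Proof of Theorem 5.** Applying the error bound at $\omega'$ to a point of $\mathcal S(\omega)$ shows that $\varphi$ is Lipschitz.

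Let $e_k$ be the $H_\omega$-distance from $u^k$ to $\mathcal F(\omega)$. By (3) and the error bound, $e_{k+1}\le\rho e_k+C\gamma_k$ for some $\rho<1$. Hence $e_k\le C/k$, and $\varphi_K\ge\varphi-C/K$.

For the upper bound we compare the last iterate with an earlier one, an idea of Shamir and Zhang (2013). We may assume that $K$ is large. Summing (5) over $\sqrt K\le k\le K$ with $y\in\mathcal S(\omega)$ shows that

$$\min_{\sqrt K\le k\le K}\ell(u^k)\le\varphi(\omega)+C/\ln K .$$

Let $i$ attain this minimum, and let $y$ be the projection of $u^i$ onto $\mathcal F(\omega)$. Then $\ell(u^k)\ge\ell(u^i)\ge\ell(y)-C/i$ for $i\le k\le K$. Summing (5) from $i$ to $K-1$ with this $y$ gives $|u^K-y|^2\le C(\ln K)/i$. Thus

$$\varphi_K(\omega)\le\ell(u^i)+CK^{-1/4}\sqrt{\ln K}\le\varphi(\omega)+C/\ln K .$$

Finally, by the divergence theorem, the mean of $\nabla(\varphi_K-\varphi)$ over a ball of radius $\varrho_K$ in $V$ has norm at most $(p/\varrho_K)\sup_V|\varphi_K-\varphi|$, which tends to zero. The mean of $\nabla\varphi$ over the ball around $\omega^K$ approaches $\partial\varphi(\bar\omega)$, because $\partial\varphi$ is upper semicontinuous and convex-valued. ∎
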